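# Two variable logic with an unknown period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sentences of two-variable logic with ultimately periodic counting in which the offsets are fixed but the period is a parameter $p\ge2$, and we ask for which $p$ such a sentence has a model. We show that the sets of periods that arise are exactly the sets of $p$ for which a fixed existential sentence holds in the ring $\mathbb Z/p\mathbb Z$. The correspondence is effective, and it holds for both finite and general satisfiability. Hence one can decide whether a sentence is satisfiable for some period, for all periods, or for infinitely many prime periods. The prime periods of a sentence are the primes modulo which a single integer polynomial has a root, and every polynomial occurs. If one may also count to exactly $p$, the existence of a suitable $p$ becomes undecidable.

## 1. Introduction

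Two-variable logic stays decidable when it is given the ability to count up to fixed thresholds [13, 18]. Benedikt, Kostylev and Tan [5] showed that this logic, $\mathrm C^2$, can be extended further. Their logic $\mathrm{FO}^2_{\mathrm{Pres}}$ can require the number of witnesses of a formula to lie in an ultimately periodic set. They bring all the quantifiers of a sentence to a common period $p$, and reduce satisfiability to Presburger arithmetic by analyzing graphs with constrained degrees.

The period is fixed throughout that analysis. But a sentence such as "every vertex has outdegree $1$ and indegree $0$ modulo $p$" makes sense for every $p$, and it is natural to ask how its satisfiability depends on $p$. We call the set of periods for which a sentence is satisfiable its *period spectrum*. Which sets are period spectra? Can we tell whether a sentence is contradictory for every period?

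For each single period the problem is one of linear arithmetic, so one might expect period spectra to be ultimately periodic. They are not. There is a sentence that is satisfiable exactly when $p$ is composite, and another that is satisfiable exactly when $2$ is a cube modulo $p$.

In this paper we determine the period spectra of sentences with fixed offsets, for both finite and arbitrary models. They are, effectively, the sets
$$\{p\ge2:\ \mathbb Z/p\mathbb Z\models\Theta\},$$
where $\Theta$ is an existential sentence in the language of rings. Results from the model theory of these rings then let us decide questions that range over all periods at once.

The main work lies in passing from a sentence to $\Theta$, and there are two obstacles. First, the number of degree vectors that must be told apart grows with $p$. Second, the degrees themselves grow with $p$, so that counting edges produces integer constraints containing products of unknowns. We show that a number of degree vectors independent of $p$ always suffices. We then show that the products occur monotonically, and that a monotone system has the same solutions as a computable Presburger formula modulo every integer.

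**Organization.** Section 2 fixes notation. Section 3 states the main theorem, reduces one direction to a graph problem, and proves the other direction. Section 4 contains three lemmas, which Section 5 uses to solve the graph problem for finite graphs. Section 6 draws the consequences. Sections 7 and 8 discuss related work and open questions. Infinite graphs are treated in the appendix.

## 2. Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$. As in [5], $a^{+p}$ denotes $\{a+ip: i\in\mathbb N\}$. Congruences are modulo $p$ unless stated otherwise. An *incongruence* is a negated congruence.

**Parametric sentences.** Structures are nonempty, and signatures consist of unary and binary predicates. A *parametric formula* is built from atoms and equalities in the variables $x,y$ using Boolean connectives and quantifiers $\exists^S$. Here $S$ is one of
$$\{a\},\qquad\{\infty\},\qquad a^{+\mathbf p},$$
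where $a\in\mathbb N$ is a concrete number and $\mathbf p$ is a symbol. The formula $\exists^Sy\,\psi$ says that the number of witnesses lies in $S$, with all infinite cardinalities counted as $\infty$. Boolean combinations of such sets, and the quantifiers $\forall$ and $\exists$, are abbreviations.

Substituting an integer $p\ge2$ for $\mathbf p$ in a parametric sentence $\phi$ gives an $\mathrm{FO}^2_{\mathrm{Pres}}$ sentence $\phi[p]$. The *period spectrum* and the *finite period spectrum* of $\phi$ are
$$\mathrm{Per}(\phi)=\{p\ge2:\phi[p]\text{ has a model}\},\qquad \mathrm{FinPer}(\phi)=\{p\ge2:\phi[p]\text{ has a finite model}\}.$$

**Arithmetic.** An *existential ring sentence* has the form $\exists\bar t\,\chi$, where $\chi$ is a Boolean combination of polynomial equations with integer coefficients. We put $\mathrm{Mod}(\Theta)=\{p\ge2:\mathbb Z/p\mathbb Z\models\Theta\}$. We use Dickson's lemma and the following results. Only the first is needed for the main theorem.

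**Theorem 2.1.**

1. *(Ginsburg and Spanier [12]) A Presburger-definable subset of $\mathbb N^a$ is effectively a finite union of linear sets $\{\bar v_0+t_1\bar v_1+\dots+t_r\bar v_r:\bar t\in\mathbb N^r\}$, with $\bar v_h\in\mathbb N^a$.*
2. *(Derakhshan and Macintyre [9]) It is decidable whether a first-order ring sentence holds in $\mathbb Z/m\mathbb Z$ for all $m\ge2$.*
3. *(Ax [1]) It is decidable whether a first-order ring sentence holds in $\mathbb Z/p\mathbb Z$ for all but finitely many primes $p$.*
4. *(Järviniemi [15]; see also van den Dries [10]) For every finite system of polynomial equations over $\mathbb Z$ there is a univariate $f\in\mathbb Z[t]$ such that, for every prime $p$, the system is solvable modulo $p$ if and only if $f$ has a root modulo $p$.*

## 3. From parametric graph problems to period spectra

Our main result is the following.

**Theorem 3.1.**

1. *From a parametric sentence $\phi$ one can compute existential ring sentences $\Theta$ and $\Theta^\infty$ with $\mathrm{FinPer}(\phi)=\mathrm{Mod}(\Theta)$ and $\mathrm{Per}(\phi)=\mathrm{Mod}(\Theta^\infty)$.*
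2. *From an existential ring sentence $\Theta$ one can compute a parametric sentence $\phi$ with $\mathrm{FinPer}(\phi)=\mathrm{Per}(\phi)=\mathrm{Mod}(\Theta)$. It uses only the quantifiers $\forall$, $\exists^{0^{+\mathbf p}}$ and $\exists^{1^{+\mathbf p}}$.*

### 3.1. Parametric graph problems

Let $\Pi$ and $T$ be finite sets of *vertex colors* and *edge colors*, with an involution $\tau\mapsto\bar\tau$ on $T$ and a map $\mathrm{src}:T\to\Pi$. A *colored graph* gives a color $\mathrm{col}(u)\in\Pi$ to each vertex and a color $\mathrm{col}(u,v)\in T$ to each ordered pair of distinct vertices, subject to
$$\mathrm{col}(v,u)=\overline{\mathrm{col}(u,v)},\qquad\mathrm{src}(\mathrm{col}(u,v))=\mathrm{col}(u).$$
The *degree vector* $D(u)\in(\mathbb N\cup\{\infty\})^T$ counts, for each $\tau$, the vertices $v$ with $\mathrm{col}(u,v)=\tau$.

A *parametric graph problem* $\Gamma$ consists of such color data together with, for each $\pi\in\Pi$, a Boolean combination $\Lambda_\pi$ of *degree atoms*
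$$\varepsilon+\sum_{\tau\in I}D_\tau\in S.$$
Here $\varepsilon\in\{0,1\}$, $I\subseteq T$, and $S$ is as in Section 2. A *solution for $p$* is a nonempty colored graph in which $D(u)$ satisfies $\Lambda_{\mathrm{col}(u)}[p]$ for every vertex $u$.

**Theorem 3.2.** *From $\Gamma$ one can compute existential ring sentences $\Theta$ and $\Theta^\infty$ such that, for all $p\ge2$, $\Gamma$ has a finite solution for $p$ iff $p\in\mathrm{Mod}(\Theta)$, and has a solution for $p$ iff $p\in\mathrm{Mod}(\Theta^\infty)$.*

The proof occupies Sections 4 and 5 and the appendix.

### 3.2. Reducing the logic to graph problems

*Proof of Theorem 3.1(1).* Regard each subformula $\exists^Sy\,\psi$ of $\phi$ as a property of $x$, and each subformula $\exists^Sx\,\psi$ as a property of $y$, even if that variable is not free in it.

A vertex color is a truth assignment to the atoms $P(x)$ and $R(x,x)$ and to these quantified subformulas. An edge color is a triple $(\pi,\eta,\pi')$, where $\pi,\pi'$ are vertex colors and $\eta$ is a truth assignment to the atoms $R(x,y)$ and $R(y,x)$. Its source is $\pi$, and the involution exchanges the two ends. A colored graph is then a structure together with a guess, at each element, for the value of each quantified subformula.

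Using the guesses, every subformula can be evaluated at $(u,u)$ from $\mathrm{col}(u)$, and at $(u,v)$ and $(v,u)$ from $\mathrm{col}(u,v)$. The resulting number of witnesses at $u$ for a quantified subformula is $\varepsilon+\sum_{\tau\in I}D_\tau(u)$, where $\varepsilon$ and $I$ depend only on the subformula and on $\mathrm{col}(u)$.

Let $\Lambda_\pi$ say that each guess agrees with the corresponding degree atom, and that $\phi$ evaluates to true. By induction on subformulas, all the guesses in a solution are right. Thus the solutions for $p$ are exactly the models of $\phi[p]$, and Theorem 3.2 applies. ∎

### 3.3. Encoding ring sentences in the logic

*Proof of Theorem 3.1(2).* Move terms so that both sides of every equation in $\Theta$ have natural coefficients. Compute all these sides by a sequence of *gates* $g_1,\dots,g_r$. Each gate is a variable (with one gate per variable), a constant $0$ or $1$, or the sum or product of two earlier gates. By copying a gate through multiplication by $1$, we may assume that the two arguments of a sum are different gates.

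Take unary predicates $P_i,Q_i$ for $i\le r$, and state that all of them are pairwise disjoint. Write $\exists^{\equiv a}$ for $\exists^{a^{+\mathbf p}}$. For every $i$ include $\exists^{\equiv0}x\,(P_i(x)\vee Q_i(x))$. This makes both sets finite, with $|Q_i|\equiv-|P_i|$. Then include:

- for $g_i=0$, the sentence $\exists^{\equiv0}x\,Q_i(x)$;
- for $g_i=1$, the sentence $\exists^{\equiv1}x\,P_i(x)$;
- for $g_i=g_j+g_l$, the sentence $\exists^{\equiv0}x\,(P_j(x)\vee P_l(x)\vee Q_i(x))$;
- for $g_i=g_jg_l$, with a new binary predicate $R_i$, the sentences
$$\forall x\,\big(P_j(x)\to\exists^{\equiv0}y\,((P_i(y)\wedge R_i(x,y))\vee Q_l(y))\big),$$
$$\forall y\,\big(P_i(y)\to\exists^{\equiv1}x\,(P_j(x)\wedge R_i(x,y))\big).$$

Finally include the quantifier-free part of $\Theta$, with each equation $g_j=g_l$ replaced by $\exists^{\equiv0}x\,(P_j(x)\vee Q_l(x))$.

Consider a model. For a product gate, counting $R_i\cap(P_j\times P_i)$ from both sides gives $|P_j||P_l|\equiv|P_i|$. So the residues of the numbers $|P_i|$ follow the gates, and they witness $\Theta$ in $\mathbb Z/p\mathbb Z$.

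Conversely, lift witnesses for $\Theta$ to natural numbers. Let $|P_i|$ be the integer value of $g_i$, and choose $|Q_i|\equiv-|P_i|$. For a product gate, let $R_i$ assign disjoint blocks of $|P_l|$ elements of $P_i$ to the elements of $P_j$. With one further element to make the domain nonempty, this is a finite model. ∎

## 4. Tools for the graph analysis

### 4.1. Few distinct vectors suffice

The first lemma has a bound that does not depend on $p$. Its proof combines the averaging argument of Eisenbrand and Shmonin [11] with a roots-of-unity argument from the theory of covering systems; see [3].

**Lemma 4.1.** *Let $Z\subseteq\mathbb N^s$ be defined by a conjunction of linear congruences and at most $r$ linear incongruences modulo $p$, with arbitrary integer coefficients and constant terms. Every finite list of vectors in $Z$ can be replaced by a list in $Z$ that has the same length, the same sum, and at most $(4^r+1)^s$ distinct members.*

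*Proof.* Among the lists with the given length and sum, choose one that minimizes the sum of the squared Euclidean norms. Put $M=4^r+1$. Let $L\subseteq\mathbb Z^s$ be the lattice defined by the homogeneous parts of the congruences. Then $Z$ lies in one coset of $L$, and $|L/ML|=M^s$. If the list has more than $M^s$ distinct members, it contains $\bar z,\bar z'$ with $\bar z'-\bar z=M\bar w$ and $0\ne\bar w\in L$.

For $0<j<M$, the vectors $\bar z+j\bar w$ and $\bar z'-j\bar w$ lie in $\mathbb N^s$ and satisfy the congruences. Write the incongruences as $f_i\not\equiv0$, and let $\zeta$ be a primitive complex $p$-th root of unity. Both vectors lie in $Z$ exactly when
$$h(j)=\prod_i\big(\zeta^{f_i(\bar z+j\bar w)}-1\big)\big(\zeta^{f_i(\bar z'-j\bar w)}-1\big)\ne0.$$
The function $h$ is a linear combination of at most $4^r$ functions $j\mapsto\omega^j$ with $\omega\ne0$, and $h(0)\ne0$. By the Vandermonde determinant, $h(j)\ne0$ for some $1\le j\le4^r$.

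Replacing $\bar z,\bar z'$ by the two vectors for this $j$ preserves the sum. It lowers the sum of squared norms by $2j(M-j)\|\bar w\|^2>0$, a contradiction. ∎

### 4.2. Monotone systems

A *monotone system* in the unknowns $\bar x\in\mathbb N^a$ and $\bar z\in\mathbb N^b$ is a finite conjunction of inequalities
$$\sum_{j=1}^bz_j\,m_{ij}(\bar x)\le\ell_i(\bar x),$$
where $\ell_i$ is affine with integer coefficients and $m_{ij}$ is affine with natural coefficients. Constant terms count as coefficients. Linear equations and inequalities in $\bar x$ are special cases.

**Lemma 4.2.** *Given a monotone system with solution set $W$, one can compute a number $K$ and a Presburger-definable set $W^*\supseteq W$ with the following properties.*

- *(a) If $(\bar x,\bar z)\in W^*$ and $z_j\ge K$, then increasing $z_j$ gives another member of $W^*$.*
- *(b) For every $(\bar x,\bar z)\in W^*$ and every $q\ge1$ there is $\bar x'\equiv\bar x\pmod q$ with $(\bar x',\bar z)\in W$.*

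*Proof.* A *pattern* $\sigma$ is a partial assignment of values to $z_1,\dots,z_b$. For a given pattern put
$$y_i(\bar x)=\ell_i(\bar x)-\sum_{j\in\mathrm{dom}\,\sigma}\sigma(j)\,m_{ij}(\bar x),\qquad m_i(\bar x)=\sum_{j\notin\mathrm{dom}\,\sigma}m_{ij}(\bar x).$$
Write $\{\bar x:y_i(\bar x)\ge0\text{ for all }i\}$ as a finite union of linear sets. On each of them, $y_i$ and $m_i$ are nonnegative affine functions of the parameters $\bar t\in\mathbb N^r$, so they have natural coefficients. For such a function $f$, let $\|f\|$ be the sum of its coefficients. Choose $\beta(\sigma)\ge1$ larger than every $\|y_i\|$ that occurs, and define
$$W_\sigma=\{(\bar x,\bar z):\bar z\text{ extends }\sigma,\text{ and }y_i(\bar x)\ge\beta(\sigma)\,m_i(\bar x)\text{ for all }i\}.$$

*Each $W_\sigma$ satisfies (b).* Let $(\bar x,\bar z)\in W_\sigma$. Then $\bar x$ lies in one of the linear sets, say with parameters $\bar t$. Set $t_0=1$ for the constant term. Let $\mu(f)$ be the largest $t_h$, $0\le h\le r$, whose coefficient in $f$ is positive, and let $\mu(f)=0$ if there is none. Thus $\mu(f)\le f(\bar t)\le\|f\|\mu(f)$.

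For an exponent $\nu\ge1$, let $t'_h$ be the least integer that is at least $t_h^\nu$ and congruent to $t_h$ modulo $q$. Then $t_h^\nu\le t'_h\le q\,t_h^\nu$, and hence
$$\mu(f)^\nu\le f(\bar t')\le q\,\|f\|\,\mu(f)^\nu.$$
If $\mu(m_i)=0$, then $m_i(\bar t')=0$. Otherwise
$$0<\beta(\sigma)\mu(m_i)\le y_i(\bar t)\le\|y_i\|\,\mu(y_i),$$
so $\mu(y_i)>\mu(m_i)$, and $y_i(\bar t')/m_i(\bar t')$ tends to infinity with $\nu$. For large $\nu$, the point $\bar x'$ with parameters $\bar t'$ therefore satisfies $y_i(\bar x')\ge(\sum_jz_j)\,m_i(\bar x')$ for all $i$. It follows that $(\bar x',\bar z)\in W$, and clearly $\bar x'\equiv\bar x\pmod q$.

*Finitely many $W_\sigma$ cover $W$.* Let $K_0=0$. Choose $K_{s+1}>K_s$ to be at least $\beta(\sigma)$ for every pattern whose values are all below $K_s$. Put $K=K_b$, and let $W^*$ be the union of the $W_\sigma$ over the patterns whose values are all below $K$. Then (a) and (b) hold.

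Let $(\bar x,\bar z)\in W$. One of the $b+1$ intervals $[K_s,K_{s+1})$, $0\le s\le b$, contains no entry of $\bar z$. Let $\sigma$ record the entries below $K_s$. All other entries are at least $\beta(\sigma)$, so $(\bar x,\bar z)\in W_\sigma$. ∎

### 4.3. Orientations

The last lemma is an easy variant, for very dense graphs, of Thomassen's theorem on orientations with prescribed outdegrees modulo an integer [20].

**Lemma 4.3.** *Let $n$ be sufficiently large in terms of $p,\Delta,h$. Let $G$ be a simple graph on $n$ vertices, each nonadjacent to at most $\Delta$ others. Let $\rho(v)$ be integers with $\sum_v\rho(v)\equiv|E(G)|$. Then $G$ has an orientation in which every $v$ has outdegree congruent to $\rho(v)$, and all indegrees and outdegrees are at least $h$.*

*Proof.* List the vertices cyclically as $v_1,\dots,v_n$ and put $b=p+h$. Choose greedily, for each $i$, $b$ paths of length two from $v_i$ to $v_{i+1}$. Keep all the paths edge-disjoint, and use no vertex as a midpoint more than $2b$ times. At any stage at most $n/2$ vertices are exhausted as midpoints, and each vertex lies on at most $6b$ used edges. So the choice is possible if $n/2>2(\Delta+6b+1)$.

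Orient these paths forwards and all other edges arbitrarily. For $i=1,\dots,n-1$ in turn, correct the outdegree of $v_i$ by reversing fewer than $p$ of the paths to $v_{i+1}$. This changes only the outdegrees of $v_i$ and $v_{i+1}$. The hypothesis on $\sum_v\rho(v)$ then makes $v_n$ correct. Each vertex keeps at least $h$ unreversed paths in each direction. ∎

## 5. Proof of Theorem 3.2 for finite graphs

Fix $\Gamma$. We describe solutions by objects called *frames*, which do not mention $p$. We show that each frame accepts an existentially definable set of periods, that finitely many frames account for all finite solutions, and that every accepted period has a finite solution.

### 5.1. Notation and terminology

Let $k\ge1$ exceed every number $a$ that occurs in a degree atom. Put $\mathrm{cut}(d)=\min(d,k)$ for finite $d$ and $\mathrm{cut}(\infty)=\infty$, and apply this to vectors entrywise.

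A *behavior* $X$ consists of:

- a vertex color $\pi$ and a vector $\kappa_X\in\{0,\dots,k,\infty\}^T$;
- for each atom $\varepsilon+\sum_{\tau\in I}D_\tau\in a^{+\mathbf p}$ of $\Lambda_\pi$ such that $\kappa_X$ is finite on $I$, a choice of either the congruence $\varepsilon+\sum_{\tau\in I}D_\tau\equiv a$ or its negation.

We call the chosen conditions the *tests* of $X$. For a given $p$, a vertex $u$ of color $\pi$ *has behavior $X$* if $\mathrm{cut}(D(u))=\kappa_X$ and $D(u)$ passes the tests.

The vector $\kappa_X$ determines whether each sum in $\Lambda_\pi$ is infinite, and how it compares with $a$. So $X$ determines the truth value of $\Lambda_\pi$, in a way that is independent of $p$. Call $X$ *good* if this value is true. A nonempty colored graph is a solution exactly when all its vertices have good behaviors.

A color $\tau$ is *fixed*, *periodic* or *infinite* at $X$ according as $\kappa_X(\tau)$ is below $k$, equal to $k$, or $\infty$. In the rest of this section no behavior has an infinite entry.

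An *arrow* is a triple $\theta=(X,\tau,Y)$, where $X$ and $Y$ are good behaviors of colors $\mathrm{src}(\tau)$ and $\mathrm{src}(\bar\tau)$. It is fixed, periodic or infinite if $\tau$ is so at $X$. Its *reverse* is $\bar\theta=(Y,\bar\tau,X)$. Put $w_\theta=2$ if $\theta=\bar\theta$, and $w_\theta=1$ otherwise.

In a solution, every ordered pair of distinct vertices has an arrow. A *$\theta$-edge* is an unordered pair that has arrow $\theta$ in one of its orientations.

### 5.2. Frames and their constraints

**Definition 5.1.** A *frame* consists of the following data.

1. A finite, possibly empty, colored graph $C$, called the *core*. Each $c\in C$ is assigned a good behavior $X_c$ of its color.
2. A set $\mathcal X$ of good behaviors, and a set $\mathcal A$ of arrows between them that is closed under reversal. We write $\mathcal A_X$ for its arrows from $X$, and $\mathcal A_{XY}$ for its arrows from $X$ to $Y$.
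3. For all $X,Y\in\mathcal X$, an arrow $\delta_{XY}\in\mathcal A_{XY}$ such that neither it nor its reverse is fixed, with $\delta_{YX}=\overline{\delta_{XY}}$ when $X\ne Y$. These arrows and their reverses are the *default* arrows.
4. A finite list $(X_j,\lambda_j,s_j)_{j\in J}$ of *shapes*, possibly with repetitions. Here $X_j\in\mathcal X$ and $s_j\in\{0,\dots,k\}^{\mathcal A_{X_j}}$. The map $\lambda_j:C\to T$ gives legal colors for the pairs leading from a vertex of behavior $X_j$ to the core.

For a vector $d$ indexed by $\mathcal A_{X_j}$, put
$$D^j_\tau(d)=|\lambda_j^{-1}(\tau)|+\sum_{Y}d_{(X_j,\tau,Y)}.$$
We require that $\mathrm{cut}(D^j(s_j))=\kappa_{X_j}$, that every $X\in\mathcal X$ is some $X_j$, and that $C$ and $J$ are not both empty.

The unknowns of a frame come in two groups. The vector $\bar x$ consists of a number of vertices $n_j$ for each $j\in J$, and a number of edges $e_\theta=e_{\bar\theta}$ for each $\theta\in\mathcal A$. The vector $\bar z$ consists of an unknown $z_{j\theta}$ whenever $s_{j\theta}=k$, and one further unknown $z_*$.

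Put $d_{j\theta}=k+z_{j\theta}$ if $s_{j\theta}=k$, and $d_{j\theta}=s_{j\theta}$ otherwise. Entries for arrows outside $\mathcal A_{X_j}$ are $0$. Define
$$N_X=\sum_{j:\,X_j=X}n_j,\qquad g_\theta=w_\theta e_\theta-\sum_jn_jd_{j\theta},$$
$$D^c_\tau=(\tau\text{-degree of }c\text{ within }C)+\sum_{j:\,\lambda_j(c)=\bar\tau}n_j.$$
We call $g_\theta$ the *slack* of $\theta$. The *size constraints* are:

- **(S1)** $n_j\ge1$ and $g_\theta\ge0$, with $g_\theta=0$ when $\theta$ is fixed.
- **(S2)** For $c\in C$, $D^c_\tau=\kappa_{X_c}(\tau)$ if $\tau$ is fixed at $X_c$, and $D^c_\tau\ge k$ if it is periodic.
- **(S3)** $z_*\le N_X$ and $z_*\le e_\theta$ for all $X\in\mathcal X$ and $\theta\in\mathcal A$.

If $\theta$ is fixed, every $s_{j\theta}$ is below $k$, so the equation $g_\theta=0$ is linear. Hence the size constraints form a monotone system. Let $W$, $W^*$ and $K$ be as in Lemma 4.2. We call $K$ the *threshold* of the frame.

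The *residue constraints* for $p$ are:

- **(R1)** $D^j(d_j)$ passes the tests of $X_j$, and $D^c$ passes the tests of $X_c$.
- **(R2)** For $j\in J$ and $Y\in\mathcal X$, the sum of $d_{j\theta}$ over $\theta\in\mathcal A_{X_jY}$ is congruent to $N_Y-1$ if $Y=X_j$, and to $N_Y$ otherwise.
- **(R3)** $g_\theta\equiv0$.
- **(R4)** For $X\in\mathcal X$, the sum of $e_\theta$ over the sets $\{\theta,\bar\theta\}\subseteq\mathcal A_{XX}$ is congruent to $\binom{N_X}2$.

The frame *accepts* $p$ if some $(\bar x,\bar z)\in W^*$ with $z_*\ge K$ satisfies the residue constraints.

**Lemma 5.2.** *From a frame one can compute an existential ring sentence $\Theta$ such that $\mathrm{Mod}(\Theta)$ is the set of periods it accepts.*

*Proof.* Write $W^*\cap\{z_*\ge K\}$ as a finite union of linear sets. By splitting each parameter according to its parity, we may assume that the generators $\bar v_1,\dots,\bar v_r$ have even entries. Since $\binom{a+2b}2=\binom a2+2ab+b(2b-1)$, each $\binom{N_X}2$ is then a polynomial in the parameters with integer coefficients.

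On each linear set, the residue constraints are thus polynomial congruences and incongruences in $\bar t$, with integer coefficients independent of $p$. They have a solution in $\mathbb N^r$ iff they have one in $(\mathbb Z/p\mathbb Z)^r$. Take the disjunction over the linear sets. ∎

### 5.3. From graphs to frames

**Lemma 5.3.** *One can compute a finite set of frames such that, whenever $\Gamma$ has a finite solution for $p$, one of them accepts $p$.*

*Proof.* Let $r$ bound the number of tests of a behavior, and let $s$ be the total number of arrows. Let $B(m)$ be $(4^r+1)^s$ times a computable bound on the number of possible shapes over a core of size $m$. Call a frame *small* if $|J|\le B(|C|)$.

Up to renaming, there are finitely many small frames with $|C|\le m$. So we can compute a nondecreasing function $H$ such that $H(m)$ exceeds $2k|T|+1$ and the thresholds of all these frames.

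*The core.* Take a finite solution for $p$ and start with $C=\emptyset$. Repeat the following steps for as long as possible.

- If some behavior has between $1$ and $H(|C|)$ vertices outside $C$, add them to $C$.
- If for some $\theta$ there are between $1$ and $H(|C|)$ $\theta$-edges with both ends outside $C$, add their ends to $C$.

Each behavior and each arrow is used at most once, and each step adds at most $2H(|C|)$ vertices. The final size of $C$ is therefore at most a computable number $m_0$ that is independent of $p$. We show that some small frame with this core accepts $p$. The small frames with $|C|\le m_0$ then form the required set.

Let $X_c$ be the behavior of $c$ in the solution. Let $\mathcal X$ and $\mathcal A$ consist of the behaviors and arrows that occur outside $C$. Let $N_X$ and $e_\theta$ be the corresponding numbers of vertices and edges. All these numbers exceed $H(|C|)$.

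*The defaults.* Let $X,Y\in\mathcal X$ with $N_X\ge N_Y$. Outside $C$ there are at least $N_X(N_Y-1)>2k|T|N_X$ ordered pairs with behaviors $X,Y$. For at most $k|T|(N_X+N_Y)$ of them, the arrow or its reverse is fixed. Any remaining pair supplies $\delta_{XY}$.

*The shapes.* For $u\notin C$, let $d_\theta(u)$ count the vertices $v\notin C$ such that $(u,v)$ has arrow $\theta$. The shape of $u$ consists of its behavior, its colors towards $C$, and $\mathrm{cut}(d(u))$.

Consider the vertices of one shape. For each of them, form the vector of the numbers $d_\theta(u)-k$ over the coordinates where the shape has entry $k$. These vectors lie in the set defined by (R1) and (R2) for this shape, with the actual numbers $N_Y$ as constants. Apply Lemma 4.1 to their list. For each distinct vector in the new list, create an entry $j$ with this shape. Let the vector give the values $z_{j\theta}$, and let $n_j$ be its multiplicity.

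This defines a small frame. We have changed neither the number of vertices of any shape nor the sum of the $\theta$-degrees for any $\theta$. Hence $g_\theta=0$ for every $\theta$, and $D^c$ is the true degree vector of $c$. So (S1), (S2) and (R1)–(R3) hold, and (R4) holds as an equality. Setting $z_*=H(|C|)$ gives (S3) and $z_*\ge K$. As $W\subseteq W^*$, the frame accepts $p$. ∎

### 5.4. From frames to graphs

**Lemma 5.4.** *If a frame accepts $p$, then $\Gamma$ has a finite solution for $p$.*

*Proof.* Fix a point $(\bar x,\bar z)$ that witnesses acceptance. It determines the numbers $d_{j\theta}$, which stay constant from now on.

The vertices outside the core will be labeled by elements of $J$. Call a $j$-vertex *correct for $\theta$* if its $\theta$-degree outside the core is at least $d_{j\theta}$, equals $d_{j\theta}$ when $\theta$ is fixed, and is finite and congruent to $d_{j\theta}$ when $\theta$ is periodic.

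*Step 1: pumping.* By Lemma 4.2, for every larger value of $z_*$ there is $\bar x'\equiv\bar x\pmod{2p}$ that satisfies the size constraints. It also satisfies the residue constraints, because $\binom N2\bmod p$ depends only on $N\bmod2p$.

By (S3) and Dickson's lemma, two of these vectors, $\bar x^0$ and $\bar x^1$, have the following property. In passing from $\bar x^0$ to $\bar x^1$, no $n_j$ and no $g_\theta$ decreases, while every $N_X$ and every $e_\theta$ strictly increases. For every $t\in\mathbb N$, the vector
$$\bar x^t=\bar x^0+t(\bar x^1-\bar x^0)$$
then satisfies (S1), (S2) and (R1)–(R4), and it has $N_X\ge t$ and $e_\theta\ge t$.

*Step 2: a multigraph.* Using the values in $\bar x^0$, create $n_j$ vertices labeled $j$, each with $d_{j\theta}$ half-edges of type $\theta$. For each $\theta\in\mathcal A_X$, give $g_\theta$ further half-edges of type $\theta$ to some vertex whose label has behavior $X$. There are now $w_\theta e_\theta$ half-edges of type $\theta$. Match them with those of type $\bar\theta$, or with each other if $\theta=\bar\theta$. This yields a multigraph $G_0$, possibly with loops.

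The same construction applied to $\bar x^1-\bar x^0$ yields a multigraph $G_1$. In both cases each slack is a nonnegative multiple of $p$, and it is zero for fixed arrows.

Let $G$ be the disjoint union of $G_0$ and $t$ copies of $G_1$, with all default edges deleted. Its maximum degree has a bound $\Delta$ that is independent of $t$. Its numbers of vertices and of non-default edges are those given by $\bar x^t$. For each non-default $\theta$, the $\theta$-degree of a $j$-vertex is $d_{j\theta}$ plus a nonnegative multiple of $p$, and this multiple is zero if $\theta$ is fixed. From now on $t$ is sufficiently large.

*Step 3: swapping.* Suppose that an edge $(u,v)$ with arrow $\theta$ is a loop or is parallel to another edge. At most $2\Delta(\Delta+1)$ edges touch $u$, $v$ or one of their neighbors. So some edge $(u',v')$ with arrow $\theta$ touches none of these vertices. Replace the two edges by $(u,v')$ and $(u',v)$, both with arrow $\theta$.

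This preserves all degrees. It also increases the number of adjacent pairs of distinct vertices. Indeed, if $u'=v'$, then no such pair is lost and at least one is gained. Otherwise at most one is lost and two are gained. After finitely many swaps, $G$ is simple.

*Step 4: filling in the defaults.* Let $X,Y\in\mathcal X$. If $X\ne Y$, or if $\delta_{XY}$ is its own reverse, give the arrow $\delta_{XY}$ to all remaining pairs between $X$ and $Y$. By (R2), the new degrees have the required residues. They are at least $t-1-\Delta$, so they are large enough.

Now let $\delta=\delta_{XX}\ne\bar\delta$. By (R4) and (R3), the number of remaining pairs within $X$ is congruent to $e_\delta$, and hence to $\sum_jn_jd_{j\delta}$. Orient these pairs by Lemma 4.3, with $\rho=d_{j\delta}$ on $j$-vertices and with $h$ the largest of the numbers $d_{j\theta}$. Give each oriented pair the arrow $\delta$. Every vertex is then correct for $\delta$, and by (R2) also for $\bar\delta$.

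Finally, join each $j$-vertex to the core according to $\lambda_j$. A $j$-vertex is correct for all arrows. Its degree vector therefore agrees with $D^j(d_j)$ on the fixed colors, and is congruent to it and no smaller on the periodic colors. By (R1), it has behavior $X_j$. Each core vertex $c$ has behavior $X_c$ by (S2) and (R1). All these behaviors are good, so we have a solution. ∎

Lemmas 5.2–5.4 prove Theorem 3.2 for finite graphs.

## 6. Consequences for period spectra

By Theorem 3.1, period spectra and finite period spectra form the same class of sets. Every statement in this section holds for both finite and general satisfiability.

### 6.1. Decision problems

**Corollary 6.1.** *It is decidable whether a parametric sentence is satisfiable for some period, for all periods, for some prime period, for all prime periods, or for infinitely many prime periods. It is also decidable whether the period spectrum of one sentence is contained in that of another.*

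*Proof.* Compute the ring sentences of Theorem 3.1. For infinitely many primes, apply Theorem 2.1(3) to $\neg\Theta$. The other questions are instances of Theorem 2.1(2), since a first-order sentence expresses that $\mathbb Z/p\mathbb Z$ is a field. ∎

The quantifiers need not share their period.

**Corollary 6.2.** *For sentences with fixed offsets and several period symbols $\mathbf p_1,\dots,\mathbf p_m$, it is decidable whether the sentence is satisfiable for some values $p_1,\dots,p_m\ge2$, and whether it is satisfiable for all such values.*

*Proof.* Let $p$ be any positive common multiple of the $p_i$. Repeat the proof of Theorem 3.1(1), reading each test modulo its own period and every other congruence modulo $p$. To apply Lemma 4.1, multiply each test modulo $p_i$ by $p/p_i$. The bound in that lemma does not depend on the coefficients, so the finite set of frames is still independent of the periods.

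In Lemma 5.2, express $f\equiv0\pmod{p_i}$ by $\exists u\,(f=a_iu)$. This gives a first-order ring formula $\Theta(a_1,\dots,a_m)$ that depends only on the ideals generated by the $a_i$. The sentence is satisfiable for $p_1,\dots,p_m$ iff $\mathbb Z/p\mathbb Z\models\Theta(p_1,\dots,p_m)$.

The ideals generated by non-units of $\mathbb Z/p\mathbb Z$ are exactly those generated by the divisors of $p$ that are at least $2$. So we quantify the $a_i$ over non-units, existentially or universally, and apply Theorem 2.1(2). ∎

### 6.2. Which sets occur

**Corollary 6.3.** *A set of primes is the set of prime periods for which some parametric sentence is satisfiable if and only if, for some $f\in\mathbb Z[t]$, it is the set of primes modulo which $f$ has a root.*

*Proof.* Given a sentence, put its ring sentence in disjunctive normal form. Over a field, $h\ne0$ is equivalent to $\exists u\,(hu=1)$, so each disjunct becomes a system of equations. Apply Theorem 2.1(4) to each system and multiply the resulting polynomials. For the converse, apply Theorem 3.1(2) to $\exists t\,f(t)=0$. ∎

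For example, take $f=t^3-2$. It is irreducible over every cyclotomic field. By Chebotarev's theorem, for each $M$ the primes congruent to $1$ modulo $3M$ include infinitely many for which $f$ has a root and infinitely many for which it has none. So even on large primes, satisfiability need not be governed by a congruence condition on the period.

The ordinary spectra of $\mathrm{FO}^2_{\mathrm{Pres}}$, that is, the sets of sizes of finite models, are the ultimately periodic sets of positive integers [5]. They are therefore closed under complement. Period spectra are not.

**Corollary 6.4.** *The set of composite numbers is a period spectrum. The set of primes is not.*

*Proof.* For the first claim use $\exists s\,\exists t\,(s\ne0\wedge t\ne0\wedge st=0)$. For the second, suppose that an existential ring sentence in disjunctive normal form holds modulo every prime. Two different primes satisfy the same disjunct. By the Chinese remainder theorem, so does their product. ∎

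### 6.3. Unknown offsets

It is essential that the parameter occurs only as a period.

**Proposition 6.5.** *Extend $\mathrm C^2$ by the quantifier "there are exactly $\mathbf p$". It is undecidable whether a sentence of this logic is satisfiable for some value of $\mathbf p$.*

*Proof.* Apply the construction of Section 3.3 to a single polynomial equation. Replace $\exists^{\equiv0}$ by "exactly $\mathbf p$" and $\exists^{\equiv1}$ by "exactly one". Now $|Q_i|=p-|P_i|$, and the numbers $|P_i|$ follow the gates exactly. A model for $p$ exists, and can be taken finite, iff the equation has a solution in $\mathbb N$ for which all gate values are at most $p$. The claim follows from the undecidability of Hilbert's tenth problem [17]. ∎

## 7. Related work

The closest work is [5], which introduces the logic and proves decidability for each given period. It builds on the analysis of $\mathrm C^2$ spectra by Kopczyński and Tan [16]. From these papers we take the view of a model as a complete graph with constrained degrees, the classification of vertices by behavior, edge counting, and edge swapping. Setting aside a bounded number of exceptional elements is standard for two-variable logics.

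Benedikt, Lu and Tan [7] study further logics with arithmetic, including modulus constraints. Benedikt, Lu, Perry and Tan [6] decide a logic with both local and global Presburger quantifiers, also by pumping and repairing multigraphs. Modulo counting with two variables has been studied on words and trees [4] and in model counting [19]. In these works, any moduli are numbers written in the formula. An algorithm of that kind can enumerate a period spectrum, but it does not tell us whether the spectrum is empty.

Cardinality comparison makes two-variable logic undecidable [14], and multiplication by double counting appears in undecidability proofs such as that of [2]. Section 3.3 carries out this construction modulo $p$, and Proposition 6.5 is a variant of those results. Theorem 3.1(1) shows that modulo $p$ nothing beyond ring arithmetic can be encoded.

Bogart, Goodrick and Woods [8] allow multiplication by one parameter in Presburger arithmetic. They show that a sentence then holds for an ultimately periodic set of parameter values. By Corollary 6.4, the reduction in [5] cannot be made uniform in $p$ within that formalism.

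## 8. Conclusion

We have characterized how the satisfiability of a two-variable sentence with periodic counting and fixed offsets depends on its period. For one period the problem is linear. Across all periods it is exactly the existential theory of the rings $\mathbb Z/p\mathbb Z$, and the natural questions about it remain decidable.

Our translation is effective, but we have not bounded its cost, and the complexity of the problems in Corollary 6.1 is open. It would also be interesting to know whether the characterization survives the addition of a linear order or an equivalence relation.

## Appendix A. Extending Section 5 to infinite graphs

We now construct the sentence $\Theta^\infty$ of Theorem 3.2.

### A.1. General frames

Behaviors and the vectors $s_j$ may now have entries $\infty$. If $s_{j\theta}=\infty$, then $d_{j\theta}=\infty$.

A *general frame* marks some entries $j\in J$, and a set of arrows closed under reversal, as *recurrent*. These are meant to occur infinitely often. A behavior is recurrent if it is $X_j$ for some recurrent $j$. We impose the following conditions.

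- **(G1)** If $j$ is recurrent and $\theta$ is not, then $s_{j\theta}=0$. If $s_{j\theta}=\infty$, then $\theta$ is recurrent and ends in a recurrent behavior.
- **(G2)** For each recurrent $\theta\in\mathcal A_{XY}$, either some recurrent $j$ has $s_{j\bar\theta}>0$, or $X$ is recurrent and $\bar\theta$ is infinite.
- **(G3)** Defaults $\delta_{XY}$ are given only when neither $X$ nor $Y$ is recurrent. For every $X\in\mathcal X$ and every recurrent $Y$, the frame gives a recurrent arrow $\gamma_{XY}\in\mathcal A_{XY}$ that is infinite and whose reverse is not fixed.
- **(G4)** For $c\in C$, a color $\tau$ is infinite at $X_c$ iff $\lambda_j(c)=\bar\tau$ for some recurrent $j$.

By (G2), no arrow between two nonrecurrent behaviors is recurrent.

We keep $n_j$, $N_X$, $e_\theta$ and $g_\theta$ only for nonrecurrent indices, and $D^c_\tau$ only when $\tau$ is not infinite at $X_c$. The sums defining these quantities range over nonrecurrent $j$. We keep all the unknowns $z_{j\theta}$.

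The size and residue constraints are those of Section 5.2 that mention only retained quantities. In particular, (R1) is kept in full, and (R2) is kept for every $j$ and every nonrecurrent $Y$. Acceptance is defined as before, and the proof of Lemma 5.2 is unchanged.

### A.2. From graphs to general frames

**Lemma A.1.** *One can compute a finite set of general frames such that, whenever $\Gamma$ has a solution for $p$, one of them accepts $p$.*

*Proof.* Follow Lemma 5.3, with $B$ and $H$ computed for general frames. The same procedure produces a core of bounded size. Mark an arrow as recurrent if it has infinitely many edges outside the core.

For each shape with infinitely many vertices, create one recurrent entry $j$, taking $d_j$ from any one of those vertices. Treat the other shapes with Lemma 4.1, as before. Conditions (G1) and (G4) are immediate. The defaults and the retained constraints are obtained exactly as in Lemma 5.3.

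For (G2), let $\theta\in\mathcal A_{XY}$ be recurrent. If infinitely many vertices have positive $\bar\theta$-degree, the first alternative holds. Otherwise some vertex has infinite $\bar\theta$-degree, and the second holds.

For (G3), let $Y$ be recurrent, and choose $k|T|$ vertices of behavior $X$ outside the core. All but finitely many vertices $v$ of behavior $Y$ have the following property: for each chosen $u$, the arrow of $(u,v)$ is one in which $u$ has infinite degree. Fix such a $v$ outside the core. At least $k$ of the pairs $(u,v)$ have the same arrow. This arrow is recurrent and infinite, and its reverse is not fixed. ∎

### A.3. From general frames to graphs

**Lemma A.2.** *If a general frame accepts $p$, then $\Gamma$ has a solution for $p$.*

*Proof.* Carry out Steps 1–3 of Lemma 5.4 for the nonrecurrent arrows. In Step 2, put one $j$-vertex for every recurrent $j$ into each of $G_0$ and $G_1$, so that every slack has a vertex to receive it. Carry out Step 4 for the nonrecurrent behaviors. Then, for every recurrent $j$, add a countably infinite set of *new* $j$-vertices.

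By (G1), every vertex is now correct for every nonrecurrent arrow $\theta$, with $\theta$-degree congruent to $d_{j\theta}$. We color the remaining pairs using recurrent arrows only.

*Step 5: one recurrent end.* Let $X$ be nonrecurrent and $Y$ recurrent, and put $\gamma=\gamma_{XY}$. Consider a $j$-vertex $v$ with $X_j=Y$. So far it is joined to at most $\Delta$ vertices of $X$.

For each recurrent $\theta\in\mathcal A_{XY}$ other than $\gamma$, choose $d_{j\bar\theta}$ further vertices $u$ of $X$, disjointly for different $\theta$, and give $(u,v)$ the arrow $\theta$. Use $\gamma$ for all the remaining $u$. The numbers $d_{j\bar\theta}$ are finite by (G1), and $N_X\ge t$. So there is room for these choices, with more than $d_{j\bar\gamma}$ vertices left for $\gamma$. By (R2) and (G3), $v$ is correct for all arrows towards $X$.

Now let $\theta\in\mathcal A_{XY}$ be recurrent. Applying (G2) to $\bar\theta$ shows that $\theta$ is infinite. Applying it to $\theta$ gives a recurrent $j$ with $s_{j\bar\theta}>0$. Each new $j$-vertex receives at least one $\theta$-edge, whose other end we may prescribe. Devote a separate infinite set of these vertices to each pair $(u,\theta)$ with $u$ in $X$. Then every such $u$ has infinite $\theta$-degree, and so it is correct for $\theta$.

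*Step 6: two recurrent ends.* Enumerate the vertices whose labels have recurrent behaviors as $u_1,u_2,\dots$. In this step, $\theta$ ranges over the recurrent arrows between recurrent behaviors.

For $\theta\in\mathcal A_{XY}$, condition (G2) lets us choose a recurrent $j(\theta)$ with behavior $Y$ such that $s_{j(\theta)\bar\theta}>0$ or $\bar\theta$ is infinite. For each $u_i$ and each $\theta$ starting at its behavior, reserve an infinite *pool* of new $j(\theta)$-vertices that come after $u_i$. Choose all the pools pairwise disjoint.

At stage $i$ we color all the remaining pairs $(u_i,u_l)$ with $l>i$. First, for each $\theta$, we use the arrow $\theta$ towards enough vertices of the corresponding pool to make $u_i$ correct for $\theta$. If $\theta$ is infinite, we use the whole pool. Then we give every other remaining pair the appropriate arrow $\gamma_{XY}$. These arrows are infinite, so $u_i$ stays correct.

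To see that the first part is possible, let $u_i$ have label $j$. Earlier stages gave it finitely many edges. At most one of them arose from its membership in a pool. Seen from $u_i$, the others have arrows of the form $\bar\gamma$, which are not fixed. If the pool edge has a fixed arrow $\theta$ at $u_i$, then $d_{j\theta}\ge1$ by the choice of the pools. So the degrees of $u_i$ in the arrows under consideration are all finite, and no fixed one exceeds its target. Adding edges can therefore make all of them correct. Later stages do not touch $u_i$.

Finally, attach the core using the maps $\lambda_j$. The fixed and periodic colors are checked as in Lemma 5.4. If $\tau$ is infinite at $X_j$, then $d_{j\theta}=\infty$ for some arrow $\theta$ of color $\tau$, so every $j$-vertex has infinite $\tau$-degree. The core vertices have their assigned behaviors by (G4), (S2) and (R1). ∎

Lemmas 5.2, A.1 and A.2 give $\Theta^\infty$. This completes the proofs of Theorems 3.2 and 3.1.
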